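\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ind}{\mathbb I}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_n}
\newcommand{\ucp}{\overset{u.c.p.}{\longrightarrow}}
\newcommand{\inp}{\overset{p}{\longrightarrow}}

\title[Identification of Covariations in Term Structure Models]{A Short Proof of the Identification Theorem for Realized Covariations in Term Structure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article we give a short proof of Schroers' theorem that realized covariations of bond difference returns identify the quadratic covariation of the latent driver of forward rates. The proof needs only It\^o's isometry, Doob's inequality and the quadratic variation of real semimartingales, and it yields convergence in trace norm. With jumps, the uniformity in time claimed in the original statement needs a correction, which we determine exactly. We also obtain consistency of the truncated estimator without the additional assumptions made so far.
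\end{abstract}

\maketitle

\section{Introduction}

We present an elementary proof of the main identification result of Schroers \cite{S}. It concerns bond markets whose forward curves solve
\begin{equation}\label{SPDE}
df_t=\partial_xf_t\,dt+dX_t
\end{equation}
in $L^2(\mathbb R_+)$, where $X$ is an unobserved It\^o semimartingale. The data are difference returns: one-period log returns of a long and a short position in two bonds with neighboring maturities. Theorem 3.1 in \cite{S} says that their rescaled realized covariation converges to $[X,X]$ in Hilbert--Schmidt norm as the resolution $\Delta_n=1/n$ in time and maturity tends to zero. No moment or regularity conditions are imposed, and $f$ need not be a semimartingale.

The proof in \cite{S} removes the discretization in maturity and then invokes the law of large numbers for fully observed curves from the companion article \cite[Theorem 3.1]{S2}, which carries the probabilistic work. For continuous drivers, that law is due to Benth, Schroers and Veraart \cite{BSV1,BSV2}. The argument in \cite{BSV2}, which also covers multipower variations, proceeds by localization, elimination of the semigroup on finite-dimensional projections and a series of increment estimates.

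There are three errors to control, caused by the shift semigroup, the maturity grid and the infinite dimension. Our observation is that they form a single error. Up to sign and scaling, difference returns are the increments of a stochastic integral $\int G_n\,dX$, where the $G_n(s)$ are deterministic contractions that converge strongly to the identity. Finite-rank projections $p_{k_n}$ onto more and more basis vectors converge strongly to the identity as well. By It\^o's isometry and dominated convergence, the summed squared increments of
$$\int (G_n(s)-p_{k_n})\,dX_s$$
therefore vanish in the limit. This holds however slowly $k_n$ grows, so we may let it grow slowly enough for the scalar theory to apply to $p_{k_n}X$. The Cauchy--Schwarz inequality finishes the proof. We need neither the generator nor its domain, no reduction to bounded coefficients, no moments beyond the second and no result from \cite{S,S2,BSV1,BSV2}. The conclusion holds in trace norm, which is stronger than the Hilbert--Schmidt norm.

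One point of the original statement has to be corrected. It asserts convergence uniformly in time, but an estimator that moves only at grid points cannot follow a jump of $[X,X]$ uniformly (Example \ref{Ex}). The printed assertion is true if and only if $X$ is continuous (Corollary \ref{C}). For general $X$, we prove uniform convergence to $[X,X]$ once the return of the currently open position is included. For the unmodified estimator this gives uniform convergence along the grid, convergence at each fixed time and convergence in the Skorokhod topology. The distinction is familiar in one dimension, see \cite[Theorem 2.2]{J} and \cite{CC}.

The method also applies to the truncated estimator of the continuous part of $[X,X]$. We obtain Theorem 3.3 of \cite{S} without its Assumption B.1 and for a larger class of truncation rules. The rates of convergence, the central limit theorem and the long-time asymptotics in \cite{S} are separate results, which we do not revisit.

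Several ingredients have earlier sources. The link between difference returns and semigroup-adjusted increments is from \cite[Remark 3.2]{S}. Writing these increments as stochastic integrals, using strong continuity on the range of the volatility and approximating by finite-dimensional projections are ideas found in \cite{BSV1,BSV2}. The tensor quadratic variation of a Hilbert space-valued semimartingale is classical (cf.\ \cite{M}), and Lemma \ref{L} is a variant of the dominated convergence theorem for stochastic integrals. Truncation goes back to Mancini \cite{Ma}, and we split the jumps at a small level as in \cite{J,JP}. Our contribution is the direct comparison of $G_n$ with $p_{k_n}$, which replaces the separate limit theorems.

Section \ref{Sec2} fixes the model and Section \ref{Sec3} states the results. Appendix \ref{AppA} lists the textbook facts that we use, and Appendix \ref{AppB} contains the proofs.

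\subsection{Technical preliminaries and notation}
Let $H=L^2(\mathbb R_+)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $h^{\otimes2}=\langle h,\cdot\rangle h$. The integral operator with kernel $k\in L^2(\mathbb R_+^2)$ is $\mathcal T_k$. The Hilbert--Schmidt and trace norms are denoted by $\|\cdot\|_{\HS}\le\|\cdot\|_1$. For Hilbert--Schmidt operators $a,b$ from a Hilbert space into $H$, the identity $aa^*-bb^*=(a-b)a^*+b(a-b)^*$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\|aa^*-bb^*\|_1\le\|a-b\|_{\HS}\,\big(\|a\|_{\HS}+\|b\|_{\HS}\big).
\end{equation}
We identify a finite sequence $a_1,\dots,a_m\in H$ with the operator $a:\mathbb R^m\to H$ having these columns. Then $aa^*=\sum_i a_i^{\otimes2}$ and $\|a\|_{\HS}^2=\sum_i\|a_i\|^2=\|aa^*\|_1$.

We put $t_i=i\Delta_n$, $I_i=(t_{i-1},t_i]$ and $\fl t=\lfloor t/\Delta_n\rfloor\Delta_n$. Jumps are written $\Delta Z_s=Z_s-Z_{s-}$. The arrows $\inp$ and $\ucp$ denote convergence in probability and uniform convergence on compact time intervals in probability.

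\section{General Bond Market Dynamics}\label{Sec2}

We adopt the setting of \cite{S}. On a probability space with a right-continuous filtration, the driver is $X=X^C+J$ with
\begin{equation}\label{X}
X^C_t=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad J_t=\int_0^t\!\int\gamma_s(z)\,\tilde N(dz,ds).
\end{equation}
Here $W$ is a cylindrical Wiener process on a separable Hilbert space $U$, and $\tilde N$ is a compensated Poisson random measure with $\sigma$-finite intensity $F(dz)\,ds$. The drift $\alpha$ is adapted, and $\sigma$ and $\gamma$ are predictable. We require only the usual condition for the integrals to exist: almost surely, for all $T>0$,
\begin{equation}\label{int}
\int_0^T\Big(\|\alpha_s\|+\|\sigma_s\|_{\HS}^2+\int\|\gamma_s(z)\|^2\wedge\|\gamma_s(z)\|\,F(dz)\Big)ds<\infty.
\end{equation}
The quadratic covariation of $X$ is
\begin{equation}\label{QV}
[X,X]_t=[X^C,X^C]_t+[J,J]_t=\int_0^t\sigma_s\sigma_s^*\,ds+\sum_{s\le t}(\Delta X_s)^{\otimes2}.
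\end{equation}
We take \eqref{QV} as the definition. That it is also the limit of the summed tensor squares of the increments of $X$ follows from Theorem \ref{T:abs} with $G_n=I$.

The forward curve is the c\`adl\`ag mild solution of \eqref{SPDE}, and it determines the price $P_t(x)$ of the zero coupon bond with time to maturity $x$:
\begin{equation}\label{mild}
f_t=\mathcal S(t)f_0+\int_0^t\mathcal S(t-s)\,dX_s,\qquad P_t(x)=\exp\Big(-\int_0^xf_t(y)\,dy\Big).
\end{equation}
The left shifts $\mathcal S(t)h=h(\cdot+t)$ form a strongly continuous contraction semigroup on $H$.

The following example shows what can be expected from an estimator in the presence of jumps.

\begin{example}[Poisson driver]\label{Ex}
Let $X_t=(N_t-t)h$ for a standard Poisson process $N$ and $\|h\|=1$, so that $[X,X]_t=N_th^{\otimes 2}$. Let $Q^n$ be any process that is constant on each interval $[t_{i-1},t_i)$. The first jump time $\theta$ of $N$ is almost surely not a grid point, so $Q^n_\theta=Q^n_{\theta-}$. Hence, for every $n$,
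$$\mathbb P\Big[\sup_{t\le T}\|Q^n_t-[X,X]_t\|_{\HS}\ge\tfrac12\Big]\ge\mathbb P[\theta\le T]=1-e^{-T}.$$
\end{example}

\section{Estimation of Quadratic Covariations}\label{Sec3}

\subsection{Identification of the quadratic covariation of the driver}
At time $t_{i-1}$, buy the bond maturing at $t_{i+j}$ and sell the bond maturing at $t_{i+j-1}$. The log return of this position up to time $t\in[t_{i-1},t_i]$ is
$$d^n_{i,t}(j):=\log\frac{P_t(t_{i+j}-t)}{P_t(t_{i+j-1}-t)}-\log\frac{P_{t_{i-1}}(t_{j+1})}{P_{t_{i-1}}(t_j)},\qquad i,j\in\mathbb N.$$
The difference return is its final value $d_i^n(j):=d^n_{i,t_i}(j)$.\footnote{We number the periods as in Remark 3.2 and the proofs of \cite{S}. Formula (1) there is shifted by one period. With that numbering the estimator is $\hat q^n_{t+\Delta_n}-\hat q^n_{\Delta_n}$, and \eqref{main2} holds with $\fl t+\Delta_n$ in place of $\fl t$, because $[X,X]_{\Delta_n}\to0$.} For $(x,y)\in I_{j_1}\times I_{j_2}$ and $t\in[t_m,t_{m+1})$ define
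$$\hat q^n_t(x,y):=\sum_{i=1}^{m}d_i^n(j_1)d_i^n(j_2),\qquad
\bar q^n_t(x,y):=\hat q^n_t(x,y)+d^n_{m+1,t}(j_1)\,d^n_{m+1,t}(j_2).$$
The kernel $\hat q^n$ is the estimator of \cite{S}, and $\bar q^n$ also counts the position that is still open. They agree at all observation times, and $\hat q^n_t=\bar q^n_{\fl t}$.

\begin{theorem}\label{T:main}
As $n\to\infty$ we have, with respect to the trace norm,
\begin{equation}\label{main1}
\Delta_n^{-2}\mathcal T_{\bar q^n}\ucp[X,X].
\end{equation}
In particular, for all $T>0$,
\begin{equation}\label{main2}
\sup_{t\le T}\big\|\Delta_n^{-2}\mathcal T_{\hat q^n_t}-[X,X]_{\fl t}\big\|_1\inp0.
\end{equation}
\end{theorem}

Whether $\fl t$ can be replaced by $t$ depends only on the paths of $[X,X]$, and the answer is as follows.

\begin{corollary}\label{C}
With respect to the trace norm, $\Delta_n^{-2}\mathcal T_{\hat q^n}$ converges in probability to $[X,X]$ at every fixed time and in the Skorokhod topology. Moreover,
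\begin{equation}\label{exact}
\sup_{t\le T}\big\|\Delta_n^{-2}\mathcal T_{\hat q^n_t}-[X,X]_t\big\|_1\inp\max_{s\le T}\|\Delta X_s\|^2,
\end{equation}
and the same holds for the Hilbert--Schmidt norm. Hence $\Delta_n^{-2}\mathcal T_{\hat q^n}\ucp[X,X]$ if and only if $X$ is almost surely continuous.
\end{corollary}

\begin{remark}[On the trace norm]
The number of relevant factors is measured in \cite{S} by the ratio of the sum of the leading eigenvalues to the trace. The trace is not continuous for the Hilbert--Schmidt norm, but it is for the trace norm. Corollary \ref{C} thus also gives consistency of these ratios on the event $[X,X]_t\neq0$.
\end{remark}

\subsection{Identification of $[X^C,X^C]$ and $[J,J]$ by truncation}
We normalize the sequence norm by $\|x\|_{l^2}^2=\Delta_n\sum_jx_j^2$, so that it equals the $L^2$-norm of the associated step function, as is required by the identity for $\|d_i^n/\Delta_n\|_{l^2}$ in \cite[Section 3.2]{S}. Let $g_n$ be measurable functions with
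\begin{equation}\label{g}
c\|x\|_{l^2}\le g_n(x)\le C\|x\|_{l^2}
\end{equation}
for constants $c,C>0$. Given levels $u_n>0$, let $\hat q^{n,-}$ be the part of the sum $\hat q^n$ that comes from the periods $i$ with $g_n(d_i^n/\Delta_n)\le u_n$, and let $\hat q^{n,+}=\hat q^n-\hat q^{n,-}$.

\begin{theorem}\label{T:trunc}
If $u_n\to0$ and $u_n^2/\Delta_n\to\infty$, then for all $T>0$
$$\sup_{t\le T}\big\|\Delta_n^{-2}\mathcal T_{\hat q^{n,-}_t}-[X^C,X^C]_t\big\|_1\inp0,\qquad
\sup_{t\le T}\big\|\Delta_n^{-2}\mathcal T_{\hat q^{n,+}_t}-[J,J]_{\fl t}\big\|_1\inp0.$$
\end{theorem}

This covers the levels $u_n\propto\Delta_n^w$, $w\in(0,1/2)$, of \cite{S}. In contrast to Theorem 3.3 there, $\alpha$ need not be locally bounded, $\sigma$ need not be c\`adl\`ag, $\gamma$ needs no deterministic majorant and $g_n$ need not be subadditive.

\begin{remark}[Finite maximal maturity]\label{R:M}
If maturities are observed only up to $M<\infty$, set the returns with $t_j>M$ to zero, also in the argument of $g_n$. Both theorems then hold with $X$ replaced by $\Pi_MX$ in the limits, where $\Pi_Mh=\ind_{[0,M]}h$. The proofs below include this case.
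\end{remark}

\appendix

\section{It\^o semimartingales in Hilbert spaces}\label{AppA}

Here and in Section \ref{Sec:abs}, $H$ may be any separable Hilbert space. For $\epsilon\in(0,1]$ put $\gamma^\epsilon=\gamma\,\ind_{\|\gamma\|\le\epsilon}$ and $\alpha^\epsilon_s=\alpha_s-\int(\gamma_s-\gamma^\epsilon_s)(z)F(dz)$. By \eqref{int}, the paths of $\alpha^\epsilon$ are locally integrable, and
\begin{equation}\label{dec}
X_t=\underbrace{\int_0^t\alpha^\epsilon_s\,ds}_{A^\epsilon_t}
+\underbrace{\sum_{s\le t}\Delta X_s\ind_{\|\Delta X_s\|>\epsilon}}_{L^\epsilon_t}
+\underbrace{\int_0^t\sigma_s\,dW_s}_{M^C_t}
+\underbrace{\int_0^t\!\int\gamma^\epsilon_s(z)\,\tilde N(dz,ds)}_{J^\epsilon_t}.
\end{equation}
The sum $L^\epsilon_t$ has finitely many nonzero terms. The process
$$\Lambda_t:=\int_0^t\Big(\|\sigma_s\|_{\HS}^2+\int\|\gamma^1_s(z)\|^2F(dz)\Big)ds$$
is finite and continuous. The stopping times $\tau_R:=\inf\{t:\Lambda_t\ge R\}$ therefore satisfy $\Lambda_{t\wedge\tau_R}\le R$ and $\tau_R\uparrow\infty$ as $R\to\infty$. Since $\mathbb E\sum_{s\le\tau_R}\|\Delta J^1_s\|^2\le R$, the jumps of $X$ are locally square summable, so \eqref{QV} converges absolutely in trace norm.

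Theorem \ref{T:main} rests on two standard facts. The first is It\^o's isometry combined with Doob's inequality (cf.\ \cite[Chapters 3 and 8]{PZ}). If $Z=\int\varphi\,dW+\iint\psi\,d\tilde N$ with predictable integrands and $0\le u<v$, then
\begin{equation}\label{Doob}
\mathbb E\sup_{u\le t\le v}\|Z_t-Z_u\|^2\le4\,\mathbb E\int_u^v\Big(\|\varphi_s\|_{\HS}^2+\int\|\psi_s(z)\|^2F(dz)\Big)ds
\end{equation}
whenever the right side is finite. The second concerns \emph{real} semimartingales $Y,Z$ with continuous martingale parts $Y^c,Z^c$ \cite[Theorems I.4.47 and I.4.52]{JS}:
\begin{equation}\label{scalar}
\sum_{i\ge1}(Y_{t_i\wedge t}-Y_{t_{i-1}\wedge t})(Z_{t_i\wedge t}-Z_{t_{i-1}\wedge t})\ucp\langle Y^c,Z^c\rangle_t+\sum_{s\le t}\Delta Y_s\Delta Z_s.
\end{equation}
For $Y=\langle X,h\rangle$ and $Z=\langle X,h'\rangle$ with $h,h'\in H$, the limit equals $\langle[X,X]_th,h'\rangle$.

For Theorem \ref{T:trunc} we also need Burkholder's inequality (cf.\ \cite[Chapter 4]{DPZ}): with a universal constant $K$,
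\begin{equation}\label{BDG}
\mathbb E\Big\|\int_u^v\varphi_s\,dW_s\Big\|^4\le K\,\mathbb E\Big[\Big(\int_u^v\|\varphi_s\|_{\HS}^2\,ds\Big)^2\Big].
\end{equation}

\section{Proofs of Section \ref{Sec3}}\label{AppB}

We first prove a limit theorem for stochastic integrals and then specialize it to bond prices. In the proofs of the theorems it suffices to consider a fixed $T\in\mathbb N$.

\subsection{An abstract limit theorem}\label{Sec:abs}
Let $G_n(s)$, $s>0$, be deterministic bounded operators on $H$ such that $s\mapsto G_n(s)h$ is measurable for each $h$. For a bounded operator $G$, we say that $G_n\to G$ \emph{boundedly} if
$$\sup_{n,s}\|G_n(s)\|_{\mathrm{op}}<\infty\qquad\text{and}\qquad G_n(s)h\to Gh\quad\text{for all }s>0,\ h\in H.$$
We write $G_n\cdot X=\int_0^\cdot G_n(s)\,dX_s$, which can be computed term by term from \eqref{dec}. For a c\`adl\`ag process $Z$ in $H$ let
$$V^n_t(Z):=\sum_{i\ge1}(Z_{t_i\wedge t}-Z_{t_{i-1}\wedge t})^{\otimes2},\qquad
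|Z|_n:=\Big(\sum_{i=1}^{nT}\sup_{t\in I_i}\|Z_t-Z_{t_{i-1}}\|^2\Big)^{1/2}.$$

\begin{theorem}\label{T:abs}
If $G_n\to G$ boundedly, then $V^n(G_n\cdot X)\ucp G[X,X]G^*$ in trace norm.
\end{theorem}

The only estimate that we need is

\begin{lemma}\label{L}
If $B_n\to0$ boundedly, then $|B_n\cdot X|_n\inp0$.
\end{lemma}

\begin{proof}
As $|\cdot|_n$ is a seminorm, we can treat the terms of \eqref{dec} with $\epsilon=1$ separately. The seminorm is at most the total variation on $[0,T]$. Hence, by dominated convergence, almost surely
$$|B_n\cdot(A^1+L^1)|_n\le\int_0^T\|B_n(s)\alpha^1_s\|\,ds+\sum_{s\le T}\|B_n(s)\Delta L^1_s\|\to0.$$
Let $(e_l)$ be an orthonormal basis of $U$. Stopping at $\tau_R$ and applying \eqref{Doob} on each $I_i$ gives
\begin{multline*}
\mathbb E\big[|B_n\cdot(M^C+J^1)|_n^2\,\ind_{\tau_R\ge T}\big]\\
\le4\,\mathbb E\int_0^{T\wedge\tau_R}\Big(\sum_l\|B_n(s)\sigma_se_l\|^2+\int\|B_n(s)\gamma^1_s(z)\|^2F(dz)\Big)ds.
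\end{multline*}
Each squared norm on the right tends to zero and is at most a constant times the same term without $B_n(s)$. Since $\Lambda_{T\wedge\tau_R}\le R$, the right side tends to zero by dominated convergence. Finally, $\mathbb P[\tau_R<T]\to0$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:abs}]
The process $Z=GX$ is again of the form \eqref{X}, and $[Z,Z]=G[X,X]G^*$. Let $p_k$ be the orthogonal projection onto the span of the first $k$ vectors of an orthonormal basis of $H$. For fixed $k$, applying \eqref{scalar} to the $k^2$ matrix entries gives $V^n(p_kZ)\ucp[p_kZ,p_kZ]$. By \eqref{CS} and \eqref{QV},
\begin{multline*}
\sup_{t\le T}\big\|[p_kZ,p_kZ]_t-[Z,Z]_t\big\|_1\\
\le2\int_0^T\|(I-p_k)G\sigma_s\|_{\HS}\|G\sigma_s\|_{\HS}\,ds+2\sum_{s\le T}\|(I-p_k)\Delta Z_s\|\,\|\Delta Z_s\|,
\end{multline*}
which tends to zero almost surely as $k\to\infty$ by dominated convergence. Convergence in probability is metrizable, so there is a deterministic sequence $k_n\to\infty$ with
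\begin{equation}\label{diag}
\sup_{t\le T}\big\|V^n_t(p_{k_n}Z)-[Z,Z]_t\big\|_1\inp0.
\end{equation}

Now $G_n-p_{k_n}G\to0$ boundedly, and Lemma \ref{L} yields $\delta_n:=|G_n\cdot X-p_{k_n}Z|_n\inp0$. Apply \eqref{CS} to the sequences of increments of $G_n\cdot X$ and $p_{k_n}Z$, both stopped at $t\le T$. This gives
$$\big\|V^n_t(G_n\cdot X)-V^n_t(p_{k_n}Z)\big\|_1\le\delta_n\Big(\delta_n+2\sup_{s\le T}\|V^n_s(p_{k_n}Z)\|_1^{1/2}\Big).$$
The supremum is bounded in probability by \eqref{diag}. So the right side, which does not depend on $t$, tends to zero in probability. Together with \eqref{diag}, this is the claim.
\end{proof}

\begin{remark}
Take $G_n(s)=\Pi_{m_n}\mathcal S(t_i-s)$ for $s\in I_i$, with any strongly continuous semigroup $\mathcal S$, any strongly convergent projections $\Pi_m$ and any $m_n\to\infty$. Theorem \ref{T:abs} then gives the abstract laws of large numbers \cite[Theorem D.1(i)]{S} and \cite[Theorem 3.1]{S2} in trace norm, with the limit evaluated at $\fl t$ as in \eqref{main2}.
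\end{remark}

\subsection{Proofs for the term structure setting}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $M=\infty$, or let $M<\infty$ in the situation of Remark \ref{R:M}. Define
$$\Pi_{n,M}h:=\Delta_n^{-1}\sum_{j:\,t_j\le M}\langle h,\ind_{I_j}\rangle\ind_{I_j},\qquad G_n(s):=\Pi_{n,M}\,\mathcal S(t_i-s)\quad\text{for }s\in I_i.$$
The orthogonal projections $\Pi_{n,M}$ converge strongly to $\Pi_M$, where $\Pi_\infty=I$. This is clear on continuous functions with compact support and extends by density. The $G_n(s)$ are contractions, and
$$\|G_n(s)h-\Pi_Mh\|\le\sup_{r\le\Delta_n}\|\mathcal S(r)h-h\|+\|\Pi_{n,M}h-\Pi_Mh\|\to0.$$
Thus $G_n\to\Pi_M$ boundedly. For $t\in[t_{i-1},t_i]$, the two formulas in \eqref{mild} give
$$-d^n_{i,t}(j)=\big\langle\mathcal S(t_i-t)f_t-\mathcal S(\Delta_n)f_{t_{i-1}},\ind_{I_j}\big\rangle=\Big\langle\int_{t_{i-1}}^t\mathcal S(t_i-s)\,dX_s,\ind_{I_j}\Big\rangle.$$
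By right-continuity, this holds almost surely for all $t$ at once. Therefore
\begin{equation}\label{link}
-\Delta_n^{-1}\sum_{j:\,t_j\le M}d^n_{i,t}(j)\,\ind_{I_j}=(G_n\cdot X)_t-(G_n\cdot X)_{t_{i-1}}.
\end{equation}
It follows that $\Delta_n^{-2}\mathcal T_{\bar q^n}=V^n(G_n\cdot X)$, and Theorem \ref{T:abs} gives \eqref{main1}. Evaluating at $\fl t$ gives \eqref{main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
Write $\phi=[X,X]$. By \eqref{main2} we may replace the estimator by $\phi_{\fl t}$ and argue pathwise, in either norm. The path $\phi$ is c\`adl\`ag and its jump at $s$ has norm $\|\Delta X_s\|^2$. Almost surely it has no jump at a given time, which proves convergence at fixed times. In particular, we may assume that no jump time is rational.

Let $s_n\le r_n$ in $[0,T]$ with $r_n-s_n\to0$. By compactness and the c\`adl\`ag property, along a subsequence either $\phi_{r_n}-\phi_{s_n}\to0$, or $\phi_{r_n}-\phi_{s_n}\to\Delta\phi_r$ for some $r$ lying in all the intervals $(s_n,r_n]$. Hence the limit superior of $\sup_{t\le T}\|\phi_t-\phi_{\fl t}\|$ is at most the norm of the largest jump. Conversely, $\phi_s-\phi_{\fl s}\to\Delta\phi_s$ at every jump time $s$. This proves \eqref{exact}.

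For the Skorokhod topology, let $T\in\mathbb N$ and $\epsilon>0$. For large $n$, let $\lambda_n$ be the piecewise linear increasing bijection of $[0,T]$ that maps $\fl s+\Delta_n$ to $s$ for each of the finitely many $s\le T$ with $\|\Delta\phi_s\|>\epsilon$. Then $|\lambda_n(t)-t|\le\Delta_n$, and for each such $s$ we have $\lambda_n(t)\ge s$ if and only if $\fl t\ge s$. The subsequence argument now gives $\limsup_n\sup_{t\le T}\|\phi_{\lambda_n(t)}-\phi_{\fl t}\|\le\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:trunc}]
Let $G_n$ be the contractions from the proof of Theorem \ref{T:main}. For $i\le nT$, let $\xi_i$ and $\beta_i$ be the increments of $G_n\cdot X$ and $G_n\cdot M^C$ over $I_i$. Put $\xi_i^-=\xi_i$ if period $i$ is kept by the truncation rule, and $\xi^-_i=0$ otherwise. By \eqref{link}, $\Delta_n^{-2}\mathcal T_{\hat q^{n,-}_t}=\sum_{i\le nt}(\xi_i^-)^{\otimes2}$.

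Theorem \ref{T:abs} applied to $M^C$ has a continuous limit, so $\sum_{i\le nt}\beta_i^{\otimes2}\ucp\Pi_M[X^C,X^C]_t\Pi_M$. In particular, $\|\beta\|_{\HS}$ is bounded in probability. By \eqref{CS}, the first assertion thus follows from
\begin{equation}\label{goal}
\|\xi^--\beta\|_{\HS}\inp0.
\end{equation}
The second one then follows by subtraction from \eqref{main2}.

Put $v=u_n/(2C)$ and $\kappa=2C/c$. By \eqref{g} and \eqref{link}, $\|\xi_i\|\le\kappa v$ if period $i$ is kept, and $\|\xi_i\|>2v$ if it is discarded. For every $h\in H$ we then have
\begin{equation}\label{point}
\|\xi_i^--h\|\le(1+\kappa)\Big(\frac{\|h\|^2}{v}+\|\xi_i-h\|\wedge v\Big).
\end{equation}
Indeed, if $\|h\|>v$, the left side is at most $\kappa v+\|h\|\le(1+\kappa)\|h\|^2/v$. If $\|h\|\le v$ and the period is kept, it equals $\|\xi_i-h\|$ and is at most $(1+\kappa)v$. If $\|h\|\le v$ and the period is discarded, it equals $\|h\|\le v<\|\xi_i-h\|$.

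Fix $\epsilon\in(0,1]$. Split $\beta_i=b_i+r_i$ according to $\sigma=\sigma\ind_{\|\sigma\|_{\HS}\le1/\epsilon}+\sigma\ind_{\|\sigma\|_{\HS}>1/\epsilon}$. Let $a_i$ and $m_i$ be the increments of $G_n\cdot A^\epsilon$ and $G_n\cdot J^\epsilon$, and let $\ell$ be the number of jumps of $L^\epsilon$ in $[0,T]$. By \eqref{dec}, $\xi_i-b_i=a_i+r_i+m_i$ for all but at most $\ell$ indices. Using \eqref{point} with $h=b_i$, we obtain
$$\frac{\|\xi^--\beta\|_{\HS}}{2+\kappa}\le\Big(v^{-2}\sum_{i}\|b_i\|^4\Big)^{1/2}+v\sqrt\ell+\|a\|_{\HS}+\|r\|_{\HS}+\|m\|_{\HS}.$$
The first three terms tend to zero in probability as $n\to\infty$. For the first, \eqref{BDG} gives $v^{-2}\sum_i\mathbb E\|b_i\|^4\le KT\epsilon^{-4}\Delta_n/v^2\to0$. For the second, $v\to0$. For the third,
$$\|a\|_{\HS}^2\le\max_{i\le nT}\int_{I_i}\|\alpha^\epsilon_s\|\,ds\cdot\int_0^T\|\alpha^\epsilon_s\|\,ds\to0\quad\text{almost surely.}$$
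For the last two terms, \eqref{Doob} gives
$$\mathbb E\big[(\|r\|_{\HS}^2+\|m\|_{\HS}^2)\ind_{\tau_R\ge T}\big]\le4\,\mathbb E\int_0^{T\wedge\tau_R}\!\Big(\|\sigma_s\|^2_{\HS}\ind_{\|\sigma_s\|_{\HS}>1/\epsilon}+\int\|\gamma^\epsilon_s(z)\|^2F(dz)\Big)ds.$$
This bound does not depend on $n$, and it tends to zero as $\epsilon\to0$ by dominated convergence. Letting $n\to\infty$, then $\epsilon\to0$ and finally $R\to\infty$ proves \eqref{goal}.
\end{proof}

\end{document}
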